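# Minimax Online Task Inference for Behavior Foundation Models with Cube-Root Many Refreshes

Claude

*Autonomous unpublished manuscript*

## Abstract

In online task inference, an agent uses reward feedback to decide which policy of a frozen behavior foundation model (BFM) to run. For $n$ episodes and $d$ features, ESOR-BFM guarantees regret $\widetilde O(d^{3/2}\sqrt n)$. It uses $O(d\log n)$ optimistic searches and updates its ensemble after every episode. We propose Ensemble Sampling with Held-out Recentering (ESHR-BFM) and prove, under the same assumptions, that its regret is $O(d\sqrt n)$ with no logarithmic factor. The method performs no optimistic search and changes its sampling distributions only $O(d^{1/3}\log n)$ times. When each policy is optimal for its own embedding, it never evaluates successor features. We give two lower bounds. The leading term of the regret is minimax optimal in the dimension, the number of episodes and the effective horizon. For $n=\lceil d^\alpha\rceil$ with $\alpha>2$, every method that attains this regret from rollouts alone needs $\Omega((d\log n)^{1/3})$ refreshes, so the exponent $1/3$ is also optimal.

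## 1 Introduction

A behavior foundation model is a family of policies indexed by task embeddings, each trained for a reward that is linear in a learned state feature (Touati & Ollivier, 2021). The value of a policy is then the inner product of the reward weight with its successor features (SFs; Barreto et al., 2017). In *online task inference* (Rupf et al., 2026), the reward weight is unknown and must be learned while the policies are being run.

Rupf et al. (2026) prove regret $\widetilde O(d\sqrt n)$ for OpTI-BFM, which maximizes an upper confidence bound over embeddings in every episode. Anonymous (2026) introduce ESOR-BFM, which carries out this search only at $O(d\log n)$ refreshes and samples from an ensemble in between. Their main theorem gives regret $\widetilde O(d^{3/2}\sqrt n)$. Both methods must process each episode before selecting the next policy. So does the recent algorithm of Gopalan (2026), which attains $O(d\sqrt n)$ by Gaussian sampling in linear bandits with a fixed action set. This leads us to ask: *If an agent does no optimistic search and learns nothing between refreshes, how many refreshes does it need for minimax regret?*

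We show that the answer is $d^{1/3}$, up to logarithmic factors. Write $D_H=\sum_{t<H}\gamma^t$ and $c_H=\sum_{t<H}\gamma^{2t}$, where $H$ is the episode length and $\gamma$ the discount factor, and let $S$ bound the norm of the reward weight. Our contributions are the following.

- We propose ESHR-BFM and prove that, with $O(d^{1/3}\log n)$ refreshes,
$$R_n=O\big(d\sqrt{c_Hn}+SD_H\,d^{3/2}n^{1/4}\big).$$
For fixed $H,\gamma,S$, its regret is $O(d\sqrt n)$ for all $d$ and $n$. This improves the ESOR-BFM bound by $\sqrt d$ and logarithmic factors, and removes the logarithmic factors from the OpTI-BFM bound.
- We prove that a rollout-based learner with at most $c(d/\log(nd))^{1/3}$ batches has linear regret on some BFM, for a universal $c>0$. For $n=\lceil d^\alpha\rceil$ with $\alpha>2$, minimax regret requires $\Omega((d\log n)^{1/3})$ batches.
- We show that the term $d\sqrt{c_Hn}$ is unavoidable, even with known dynamics and a new embedding at every step.

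**Table 1:** Guarantees for fixed $H,\gamma,S$. The last column counts how often new data enter the decision rule.

| Method | Regret | Optimistic searches | Updates |
|---|---|---|---|
| OpTI-BFM (Rupf et al., 2026) | $\widetilde O(d\sqrt n)$ | $n$ | $n$ |
| ESOR-BFM (Anonymous, 2026) | $\widetilde O(d^{3/2}\sqrt n)$ | $O(d\log n)$ | $n$ |
| StaGS, fixed-action bandits (Gopalan, 2026) | $O(d\sqrt n)$ | $0$ | $n$ |
| **ESHR-BFM** | $O(d\sqrt n)$ | $0$ | $O(d^{1/3}\log n)$ |

## 2 Related Work

**Task Inference for Behavior Foundation Models.** We use the episodic model of Rupf et al. (2026) and Anonymous (2026). Bagot et al. (2026) study a related optimistic rule that acts at every step. These three rules use SFs to compute exploration bonuses.

**Ensemble Sampling and Randomized Exploration.** Ensemble sampling (Lu & Van Roy, 2017) has regret $\widetilde O(d^{3/2}\sqrt n)$ in linear bandits (Janz et al., 2026). Hwang & Oh (2026) introduced the refresh mechanism on which ESOR-BFM builds.

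The closest analysis to ours is that of Gopalan (2026), whose StaGS algorithm freezes the sampling mean during a stage and updates the covariance after every round. Four ingredients that we use appear there: the frozen mean, a Gaussian Jensen gap as the potential, a convex comparison of the ridge error with a Gaussian, and a reflection that separates this error from the perturbation. We reprove the versions we need. Our additions are a bound on the progress made by a whole batch, a contraction in $O(d^{1/3})$ batches, and an ensemble that carries its covariances across stages. The analysis also covers random initial states and trajectories. Keeping separate samples to obtain independence goes back to Auer (2002), and averaging the greedy action over contexts is used by Hanna et al. (2023).

**Limited Adaptivity.** Abbasi-Yadkori et al. (2011) give an optimistic algorithm with $O(d\log n)$ updates. With i.i.d. action sets, $O(\log\log n)$ batches suffice for nearly optimal regret if the learner can compute an experimental design from the action features (Ruan et al., 2021). In a BFM those features are the SFs. A learner without them has to find its design through rollouts, and we determine how many rounds this takes.

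Our lower bound on batches adapts the hidden-direction argument of Nemirovski (1994) for parallel convex optimization; see also Bubeck et al. (2019). In that literature, Jambulapati et al. (2024) use the stability of a Gaussian-smoothed Hessian under a shift of the mean. Our Lemma 3 rests on a related stability under a change of the covariance.

## 3 Preliminaries

**Notations.** We write $[m]=\{1,\dots,m\}$, $\|\cdot\|$ for the Euclidean norm and $\preceq$ for the positive semidefinite order. The letter $g$ denotes a fresh $\mathcal N(0,I)$ vector.

**Behavior Foundation Models.** The environment is a Markov decision process with initial distribution $d_0$, horizon $H$ and discount factor $\gamma\in[0,1]$. A BFM provides a feature map $\phi:\mathcal S\to\mathbb R^d$ and policies $\{\pi_z\}_{z\in\mathcal Z}$, where $\mathcal Z\subseteq\mathbb R^d$. Their SFs are
$$\psi(s,z)=\mathbb E\Big[\sum_{t=0}^{H-1}\gamma^t\phi(s_t)\,\Big|\,s_0=s,\pi_z\Big].$$
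A *retrieval map* assigns to a state $s$ and a reward weight $v\in\mathbb R^d$ an embedding
$$\zeta(s,v)\in\arg\max_{z\in\mathcal Z}\langle\psi(s,z),v\rangle. \tag{1}$$
ESOR-BFM solves (1) once per episode, in addition to its optimistic searches. If $\mathcal Z$ is $\mathbb R^d$ or a centered sphere, and each $\pi_z$ is optimal for the reward $\langle\phi,z\rangle$, then $\zeta$ only rescales $v$ and requires no SFs.

**Task Inference.** In episode $k$, the agent starts from an independent $s_{k,0}\sim d_0$ and runs $\pi_{z_k}$. It observes the states and the rewards $r_{k,t}=\langle\phi(s_{k,t}),z_r\rangle+\eta_{k,t}$, where $z_r\in\mathcal Z$ is unknown. Define
$$X_k=\sum_{t=0}^{H-1}\gamma^t\phi(s_{k,t}),\qquad Y_k=\sum_{t=0}^{H-1}\gamma^tr_{k,t},\qquad R_n=\sum_{k=1}^n\mathbb E\big[\langle\psi(s_{k,0},z_r),z_r\rangle-Y_k\big].$$

**Refreshes.** A *$T$-batch learner* divides the episodes into at most $T$ consecutive batches. Before each batch, it uses earlier observations and private randomness to fix the batch length and, for each episode of the batch, a map from the initial state to an embedding. We call the update between two batches a *refresh*. A learner is *rollout-based* if it has no access to $\psi$ or the transition kernel other than through its episodes. It may know $\phi$, $d_0$ and all the policies.

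## 4 Ensemble Sampling with Held-out Recentering

### 4.1 Algorithm

ESHR-BFM keeps $m=O(\log n)$ ridge regression models, each with its own data. All members sample around a common center, and each uses its own inverse Gram matrix to shape the perturbation. A stage consists of $K$ batches. At the end of a stage, one member supplies its ridge estimate as the next center and leaves the ensemble.

---

**Algorithm 1** ESHR-BFM

**Require:** number of episodes $n$, norm bound $S$, batches per stage $K$, final inflation $\nu$

1. Set $q=2^{16}$, and let $m$ be the least positive integer with $Kq^{m-1}\ge n$.
2. Set $b_i=q^{i-1}$ and $\nu_i=12^{m-i}\nu$ for $i\in[m]$.
3. Initialize $w_1=0$, and $V^j=S^{-2}I$, $u^j=0$ for $j\in[m]$.
4. **For** stage $i=1,\dots,m$:
   - **Repeat** $K$ times:
     - *Batch.* For each $j\in\{i,\dots,m\}$, run $b_i$ episodes. In each, draw $v=w_i+\nu_i(V^j)^{-1/2}g$ and execute $\pi_{\zeta(s_0,v)}$.
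     - *Refresh.* For each such $j$, add $c_H^{-1}\sum_kX_kX_k^\top$ to $V^j$ and $c_H^{-1}\sum_kX_kY_k$ to $u^j$. The sums range over that member's episodes in the batch.
   - *Recenter.* Set $w_{i+1}=(V^i)^{-1}u^i$ and retire member $i$.

The algorithm stops as soon as $n$ episodes have been run.

---

**Discussion of Held-out Recentering.** A member's rewards affect no decision before it retires. Its reward noise is therefore independent of its own features, although those features were collected adaptively. As a result, the error of each center is dominated by a Gaussian, and a constant final inflation is enough. The remaining members keep their Gram matrices, so they do not have to rediscover useful directions after the center moves. Earlier stages use larger inflation, which gives each stage control over perturbations wider than those it plays.

### 4.2 Main Results

**Theorem 1 (Regret Guarantee, Informal).** *Under the assumptions of the ESOR-BFM guarantee, Algorithm 1 with $K=\Theta(d^{1/3})$ and constant $\nu$ uses $O(d^{1/3}\log n)$ batches and satisfies*
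$$R_n=O\big(d\sqrt{c_Hn}+SD_Hd^{3/2}n^{1/4}\big).$$

**Theorem 2 (Lower Bounds, Informal).** *Let $H\ge2$ and $\gamma\ge1/2$. For $n\ge d^2/(4S^2)$, every learner has regret $\Omega(d\sqrt{c_Hn})$ on some instance. For fixed $H,\gamma,S$ and $n=\lceil d^\alpha\rceil$ with fixed $\alpha>2$, every rollout-based learner with worst-case regret $O(d\sqrt n)$ uses $\Omega((d\log n)^{1/3})$ batches.*

Appendices A and B contain the formal statements and proofs.

**Discussion of Theorem 1.** The ESOR-BFM bound carries the horizon factor $\max\{D_H/\sqrt{80},\sqrt{c_H}\}$. For long discounted episodes, this has order $(1-\gamma)^{-1}$. Our leading term has the factor $(1-\gamma)^{-1/2}$ and does not depend on $S$. It dominates the second term once $n\ge d^2S^4D_H^4/c_H^2$.

The exponent $1/3$ comes from two potentials. The first is the trace of a member's covariance, normalized to equal $d$ at the start of the stage. The second is the expected increase of the optimal value under the perturbation, and it controls the regret. Suppose a batch lowers the trace by $\tau$. Unless the second potential is already small, the batch also lowers it by a fraction of order $(1+\tau)^{-1/2}$. At most $d^{1/3}$ batches can have $\tau\ge d^{2/3}$, and $O(d^{1/3})$ of the others reduce the second potential by a constant factor. Lemma 5 makes this precise.

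**Discussion of Theorem 2.** The hard instance hides a sequence of subspaces. With high probability, a batch reveals at most one new subspace, and only the last one carries reward. On these instances $\zeta(s,v)=v$, so Algorithm 1 is itself rollout-based. In the regime of Theorem 2, the upper and lower bounds on batches differ by a factor $O(\log^{2/3}n)$.

### 4.3 Implementation

An episode requires one matrix-vector product, one retrieval and one scalar label $Y_k$. Per-step rewards are not needed. All episodes of a batch can run in parallel, and matrices are factorized only at refreshes. The memory is $O(d^2\log n)$.

Our members are regression models that draw fresh perturbations, whereas those of ESOR-BFM are persistent perturbed vectors. The $\Omega(d)$ lower bound on ensemble size in Janz et al. (2026) concerns the latter kind and does not apply here.

## 5 Conclusion

Online task inference admits minimax regret without optimistic search, and the number of refreshes a rollout-based learner needs for this is $d^{1/3}$ up to logarithmic factors. These results concern rates. The universal constants in the upper bound are very large, and we report no experiments. Like the earlier guarantees, ours assumes exact retrieval and linear rewards. The exact dependence of the refresh count on $n$, and the best lower-order term in the regret, remain open.

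## A Regret Guarantees for ESHR-BFM

We state the theorem, derive it from five lemmas, and then prove the lemmas.

### A.1 Formal Statement of Theorem 1

**Assumption 1.**

- **(A1) Retrieval.** The learner can evaluate a measurable map $\zeta$ satisfying (1).
- **(A2) Linear rewards.** The noises $\eta_{k,t}$ are i.i.d., centered and 1-sub-Gaussian. They are independent of the other sources of randomness in the environment, the policies and the learner.
- **(A3) Boundedness.** $\|\phi(s)\|\le1$ for all $s$, and $\|z_r\|\le S$.

Conditions (A2) and (A3) are the reward and boundedness assumptions of Anonymous (2026). Their assumptions of exact SFs and exact optimization imply (A1).

**Theorem 3 (Formal statement of Theorem 1).** *There are universal constants $C_0,C\ge1$ with the following property. Under Assumption 1, run Algorithm 1 with $K=\lceil C_0d^{1/3}\rceil$ and $\nu=2^{17}$. For all $d,n,H\ge1$, it uses at most $K(2+\frac1{16}\log_2n)$ batches, and*
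$$R_n\le C\big(d\sqrt{c_Hn}+SD_Hd^{3/2}n^{1/4}\big). \tag{2}$$
*Moreover, $R_n\le C(\sqrt{c_H}+SD_H)\,d\sqrt n$.*

### A.2 Proof of Main Theorem

Throughout, we set
$$\delta=2^{-17},\qquad N_i=Kb_i,\qquad \varepsilon(N)=d\sqrt{c_H/N}+SD_Hd^{3/2}N^{-3/4}.$$

#### A.2.1 Reduction to a convex function

Define
$$x(v)=\mathbb E_{s\sim d_0}\psi(s,\zeta(s,v)),\qquad J(v)=\langle x(v),v\rangle .$$
By (1), $J(v')\ge\langle x(v),v'\rangle$ for all $v,v'$. Hence $J$ is convex and $D_H$-Lipschitz, and $x(v)$ is a subgradient at $v$.

An episode run with a sample $v$ has $\mathbb E[X\mid v]=x(v)$ and $\|X\|\le D_H$. Its expected regret given $v$ is at most
$$\operatorname{gap}(v)=J(z_r)-\langle x(v),z_r\rangle\in[0,2SD_H].$$

Put $F(y)=J(z_r+y)-\langle x(z_r),z_r+y\rangle$. This function is convex, Lipschitz and nonnegative, with $F(0)=0$. In particular, $F(\alpha y)\le\alpha F(y)$ for $\alpha\in[0,1]$. Since $\langle x(v)-x(z_r),v\rangle\ge0$,
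$$F(2(v-z_r))\ge\langle x(v)-x(z_r),\,2v-z_r\rangle\ge\operatorname{gap}(v). \tag{3}$$

Gaps are nonnegative, so it suffices to bound their sum when all $m$ stages are completed. We analyze this extended run.

#### A.2.2 Error of the held-out center

Let $e_i=w_i-z_r$. For $j\ge i$, let $\Sigma_i^j$ be $(V^j)^{-1}$ at the start of stage $i$. Let $\Sigma_i^{i-1}$ be the final inverse Gram matrix of the member that has just retired, with $\Sigma_1^0=S^2I$. The next lemma adapts the Gaussian comparison of Gopalan (2026) to our ensemble.

**Lemma 1 (Gaussian domination of the center).** *For every convex Lipschitz $f:\mathbb R^d\to\mathbb R$ and every $i\in[m]$,*
$$\tfrac12\mathbb E[f(e_i)+f(-e_i)]\le\mathbb Ef\big(2(\Sigma_i^{i-1})^{1/2}g\big).$$

#### A.2.3 Progress within one batch

Fix a convex Lipschitz $f:\mathbb R^d\to\mathbb R$. Write $p_\Gamma$ for the density of $\mathcal N(0,\Gamma)$, and define
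$$\Phi(\Gamma)=\mathbb Ef(\Gamma^{1/2}g)-f(0)\quad(\Gamma\succeq0),\qquad M(\Gamma)=\int f\,\nabla^2p_\Gamma\quad(\Gamma\succ0).$$
Thus $M(\Gamma)$ is the Hessian of $f*p_\Gamma$ at the origin.

**Lemma 2 (Gaussian smoothing).**

*(a) If $0\preceq\Gamma\preceq\Gamma'$, then $0\le\Phi(\Gamma)\le\Phi(\Gamma')$.*

*(b) $M(\Gamma)\succeq0$, and $\mathbb E[\nabla f(\xi)\xi^\top]=M(\Gamma)\Gamma$ for $\xi\sim\mathcal N(0,\Gamma)$. Along a smooth positive definite path, $\frac{d}{ds}\Phi(\Gamma_s)=\frac12\operatorname{tr}(\dot\Gamma_sM(\Gamma_s))$.*

*(c) $\Phi(\Gamma)\le\operatorname{tr}(\Gamma M(\Gamma))\le\Phi(4\Gamma)$.*

*(d) If $L\succeq I$, then $\operatorname{tr}(LM(I))\le\Phi(4L^2)$.*

Part (b) describes an infinitesimal change of the covariance. A batch makes a large change, over which the derivative can collapse. The next lemma shows how much of the predicted decrease survives.

**Lemma 3 (Finite covariance step).** *Let $0\preceq A\preceq I$, $\operatorname{tr}A\le\tau$ and $B\ge\Phi(8I)$. Then*
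$$\big(\operatorname{tr}(AM(I))\big)^2\le12B\sqrt{1+\tau}\,\big(\Phi(I)-\Phi(I-A)\big).$$

We also need to control the directions in which a batch fails to reduce the covariance.

**Lemma 4 (Residual after a batch).** *Let $(a,g)$ be a random pair in $\mathbb R^d\times\mathbb R^d$ with $\|a\|\le\rho$ and $g\sim\mathcal N(0,I)$. The two vectors may be dependent. Let $a_1,\dots,a_b$ be independent copies of $a$, and fix $0\preceq U\preceq I$. Put*
$$Q=\Big(I+\sum_{k=1}^ba_ka_k^\top\Big)^{-1},\qquad\tau=\operatorname{tr}(U(I-Q)U).$$
*Then*
$$\mathbb E\operatorname{tr}\big(UQ\,\mathbb E[ag^\top]\big)\le2\sqrt{\frac{d(1+\mathbb E\tau)}b}+3\rho\sqrt d\,\Big(\frac db\Big)^{3/4}.$$

#### A.2.4 Contraction within one stage

Lemmas 2–4 yield the main estimate, which follows one member through one stage.

**Lemma 5 (Contraction in $O(d^{1/3})$ batches).** *There are universal constants $C_0,C_1$ such that the following holds for $K=\lceil C_0d^{1/3}\rceil$. Fix $w\in\mathbb R^d$, $\lambda>0$, an integer $b\ge1$ and $0\prec\Sigma_1\preceq S^2I$. For $\ell=1,\dots,K$, run $b$ conditionally independent episodes with $v=w+\lambda\Sigma_\ell^{1/2}g$, and set*
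$$\Sigma_{\ell+1}^{-1}=\Sigma_\ell^{-1}+c_H^{-1}\sum_kX_kX_k^\top,$$
*summing over these episodes. Then $\Psi(\Sigma):=\mathbb E_gJ(w+\lambda\Sigma^{1/2}g)-J(w)$ satisfies*
$$\mathbb E\Psi(\Sigma_{K+1})\le\delta\,\Psi(9\Sigma_1)+C_1\lambda\,\varepsilon(Kb).$$

#### A.2.5 Cumulative regret

*Proof of Theorem 3.* There are at most $Km$ batches, and $m\le2+\log_qn$. This gives the batch count.

For the regret, write $\xi_i^j=(\Sigma_i^j)^{1/2}g$ and define
$$W_i=\max_{i-1\le j\le m}\mathbb EF(6\nu_i\xi_i^j).$$
For $0<\alpha\le4$, Lemma 1 applied to $F(\alpha\,\cdot)$ gives
$$\tfrac12\mathbb E[F(\alpha e_i)+F(-\alpha e_i)]\le\mathbb EF(2\alpha\xi_i^{i-1})\le\frac{\alpha}{3\nu_i}W_i. \tag{4}$$
Since $F\ge0$, the right side also bounds $\frac12\mathbb EF(\alpha e_i)$.

*Step 1: regret of an episode.* Consider an episode of member $j$ in stage $i$. The current inverse Gram matrix is at most $\Sigma_i^j$. By (3), Lemma 2(a) applied conditionally on the past, convexity and (4),
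$$\mathbb E\operatorname{gap}(v)\le\mathbb EF(2e_i+2\nu_i\xi_i^j)\le\tfrac12\mathbb EF(4e_i)+\tfrac12\mathbb EF(4\nu_i\xi_i^j)\le W_i. \tag{5}$$

*Step 2: a recursion for $W_i$.* Fix $i<m$ and $j\ge i$. Conditionally on the history before stage $i$, member $j$ follows the process of Lemma 5 with $w=w_i$, $\lambda=\nu_i$, $b=b_i$ and $\Sigma_1=\Sigma_i^j$. The function in that lemma is
$$\Psi(\Sigma)=\mathbb E_gF(e_i+\nu_i\Sigma^{1/2}g)-F(e_i).$$
By convexity and (4),
$$\mathbb E\Psi(9\Sigma_i^j)\le\mathbb EF(e_i+3\nu_i\xi_i^j)\le\tfrac12\mathbb EF(2e_i)+\tfrac12\mathbb EF(6\nu_i\xi_i^j)\le W_i.$$

We now use the reflection step of Gopalan (2026). Since $6\nu_{i+1}=\nu_i/2$, the point $6\nu_{i+1}\xi_{i+1}^j$ is the midpoint of $e_i+\nu_i\xi_{i+1}^j$ and $-e_i$. Hence
$$\begin{aligned}
\mathbb EF(6\nu_{i+1}\xi_{i+1}^j)
&\le\tfrac12\mathbb E\Psi(\Sigma_{i+1}^j)+\tfrac12\mathbb E[F(e_i)+F(-e_i)]\\
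&\le\Big(\frac\delta2+\frac1{3\nu_i}\Big)W_i+C_1\nu_i\varepsilon(N_i).
\end{aligned}$$
Maximizing over $j\ge i$ and using $\nu_i\ge1/\delta$, we obtain
$$W_{i+1}\le\delta W_i+C_1\nu_i\varepsilon(N_i). \tag{6}$$

*Step 3: solving the recursion.* Since $J$ is $D_H$-Lipschitz and $g$ is centered, $W_1\le6\nu_1SD_H\sqrt d$. Also $N_1=K\le2C_0d^{1/3}$. So there is a universal $C_2\ge2^{17}C_1$ with $W_1\le C_2\nu_1\varepsilon(N_1)$. Moreover,
$$\nu_i\varepsilon(N_i)\le12q^{3/4}\nu_{i+1}\varepsilon(N_{i+1})\le2^{16}\nu_{i+1}\varepsilon(N_{i+1}).$$
Because $2^{16}(\delta C_2+C_1)\le C_2$, induction on (6) gives $W_i\le C_2\nu_i\varepsilon(N_i)$ for all $i\in[m]$.

*Step 4: summation.* Stage $i$ has $(m-i+1)N_i$ episodes. Since $q^{1/4}=16$, we have $N_i\varepsilon(N_i)\le16^{-(m-i)}N_m\varepsilon(N_m)$. By (5),
$$R_n\le C_2\nu N_m\varepsilon(N_m)\sum_{h\ge0}(h+1)\Big(\frac{12}{16}\Big)^h
=16C_2\nu\big(d\sqrt{c_HN_m}+SD_Hd^{3/2}N_m^{1/4}\big).$$
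If $n>K$, minimality of $m$ gives $N_m<qn$, and (2) follows. If $n\le K$, then $R_n\le2SD_Hn\le2SD_HK^{3/4}n^{1/4}$, which also gives (2).

For the last claim, use $d^{3/2}n^{1/4}\le d\sqrt n$ when $n\ge d^2$. When $n<d^2$, use $R_n\le2SD_Hn\le2SD_Hd\sqrt n$. ∎

### A.3 Proofs of Technical Lemmas

#### A.3.1 Proof of Lemma 1

Write $\Sigma=\Sigma_i^{i-1}$. Let $\mathcal I$ be the set of episodes of member $i-1$, which is deterministic and is empty if $i=1$. The variables $\bar\eta_k=c_H^{-1/2}\sum_t\gamma^t\eta_{k,t}$ are independent, centered and 1-sub-Gaussian, and
$$e_i=-S^{-2}\Sigma z_r+c_H^{-1/2}\Sigma\sum_{k\in\mathcal I}X_k\bar\eta_k.$$
No decision before stage $i$ uses a reward from $\mathcal I$. Thus $(X_k)_{k\in\mathcal I}$ is independent of $(\bar\eta_k)_{k\in\mathcal I}$. Condition on these features, which fixes $\Sigma$.

Let $\sigma$ be an independent uniform sign. The quantity to bound is $\mathbb Ef(\sigma e_i)$. Given $\sigma$, replace the $\bar\eta_k$ one at a time by independent $\mathcal N(0,4)$ variables. By Lemma 6 below, this does not decrease the expectation. The new variables are symmetric, so $\sigma$ can be removed from the noise term.

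The sign now multiplies only the bias term. It is centered and 1-sub-Gaussian, so Lemma 6 lets us replace it by another $\mathcal N(0,4)$ variable. The resulting vector is centered Gaussian with covariance
$$4\Sigma\Big(S^{-4}z_rz_r^\top+c_H^{-1}\sum_{k\in\mathcal I}X_kX_k^\top\Big)\Sigma\preceq4\Sigma.$$
Apply Lemma 2(a) and average over the features. ∎

#### A.3.2 Proof of Lemma 2

(a) A Gaussian with covariance $\Gamma'$ is the sum of independent centered Gaussians with covariances $\Gamma$ and $\Gamma'-\Gamma$. Both inequalities follow from Jensen's inequality.

(b) The function $f*p_\Gamma$ is convex, so its Hessian is positive semidefinite. Integration by parts and $\nabla p_\Gamma(y)=-\Gamma^{-1}y\,p_\Gamma(y)$ give the first identity. The second follows from the heat equation $\partial_sp_{\Gamma_s}=\frac12\operatorname{tr}(\dot\Gamma_s\nabla^2p_{\Gamma_s})$.

(c) Almost surely,
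$$f(\xi)-f(0)\le\langle\nabla f(\xi),\xi\rangle\le f(2\xi)-f(\xi).$$
Take expectations, and use (b) and $\mathbb Ef(\xi)\ge f(0)$.

(d) Take expectations in $f(2Lg)-f(g)\ge\langle\nabla f(g),(2L-I)g\rangle$. This gives $\Phi(4L^2)\ge\operatorname{tr}((2L-I)M(I))$, and $2L-I\succeq L$. ∎

#### A.3.3 Proof of Lemma 3

Put $s_0=1/(2\sqrt{1+\tau})$. For $|s|\le s_0$, define
$$\Gamma_s=(I+sA)^{-1},\qquad\mu(s)=\operatorname{tr}(AM(\Gamma_s))\ge0.$$
Since $\det(I-s^2A^2)\ge1-s^2\operatorname{tr}(A^2)\ge3/4$, we have pointwise
$$p_{\Gamma_s}\,p_{\Gamma_{-s}}=\det(I-s^2A^2)^{1/2}\,p_I^2\ge\tfrac34p_I^2.$$

Suppose first that $f$ is smooth with bounded Hessian. Then $\mu(s)=\int\operatorname{tr}(A\nabla^2f)\,p_{\Gamma_s}$, and $\operatorname{tr}(A\nabla^2f)\ge0$. Cauchy–Schwarz gives
$$\mu(s)\mu(-s)\ge\tfrac34\mu(0)^2. \tag{7}$$
A general convex Lipschitz $f$ is the uniform limit, as $h\downarrow0$, of the functions $f*p_{hI}$, which are smooth and convex with bounded Hessians. The integral defining $M$ is continuous under uniform limits, so (7) holds in general.

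Let $0\le s\le s_0$. Then $A\preceq I\preceq\Gamma_{-s}\preceq2I$, and Lemma 2 gives
$$\mu(-s)\le\operatorname{tr}(\Gamma_{-s}M(\Gamma_{-s}))\le\Phi(8I)\le B.$$
By (7), $B\mu(s)\ge\frac34\mu(0)^2$.

The matrices $A$ and $\Gamma_s$ commute, so $-\dot\Gamma_s=\Gamma_sA\Gamma_s\succeq\frac49A$. Also $\Gamma_{s_0}\succeq I-A$. Therefore
$$B\big(\Phi(I)-\Phi(I-A)\big)\ge B\big(\Phi(\Gamma_0)-\Phi(\Gamma_{s_0})\big)\ge\frac29\int_0^{s_0}B\mu(s)\,ds\ge\frac{s_0}6\mu(0)^2.$$
Substituting the value of $s_0$ proves the claim. ∎

#### A.3.4 Proof of Lemma 4

We use an exchangeability argument familiar from random-design regression (Mourtada & Rosasco, 2022). Take $(a,g)$ independent of $a_1,\dots,a_b$, and set $a_{b+1}=a$. The quantity to bound is $\mathbb E[g^\top UQa]$.

Let $Q_+=(Q^{-1}+aa^\top)^{-1}$. The Sherman–Morrison formula gives
$$Qa=(1+a^\top Qa)\,Q_+a. \tag{8}$$
The matrix $Q_+$ is a symmetric function of $a_1,\dots,a_{b+1}$, and $\sum_{k\le b+1}a_ka_k^\top=Q_+^{-1}-I$. Hence
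$$\mathbb E\|UQ_+a\|^2=\frac{\mathbb E\operatorname{tr}(U(Q_+-Q_+^2)U)}{b+1}\le\frac{\mathbb E\operatorname{tr}(U(I-Q_+)U)}{b+1}\le\frac{1+\mathbb E\tau}b.$$
The last step holds because $Q-Q_+$ is positive semidefinite with rank and norm at most one.

Let $\mathcal E=\{a^\top Qa\le1\}$. By (8) and Cauchy–Schwarz,
$$\mathbb E[g^\top UQa\,\mathbf 1_{\mathcal E}]\le2\sqrt{d(1+\mathbb E\tau)/b}.$$

On $\mathcal E^c$, (8) gives $a^\top Q_+a>1/2$. By symmetry, $\mathbb E[a^\top Q_+a]=\mathbb E\operatorname{tr}(I-Q_+)/(b+1)\le d/b$. Thus $\mathbb P(\mathcal E^c)\le2d/b$. Since $\|UQa\|\le\rho$ and $\mathbb E\|g\|^4\le3d^2$, Hölder's inequality yields
$$\mathbb E[g^\top UQa\,\mathbf 1_{\mathcal E^c}]\le\rho(3d^2)^{1/4}(2d/b)^{3/4}\le3\rho\sqrt d\,(d/b)^{3/4}.$$
Adding the two bounds completes the proof. ∎

#### A.3.5 Proof of Lemma 5

Let $B=\Psi(9\Sigma_1)$. The matrices $\Sigma_\ell$ decrease, so $B\ge\Psi(\Sigma_1)\ge\dots\ge\Psi(\Sigma_{K+1})\ge0$. We may assume $B>0$. Define the decreases of the two potentials by
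$$\tau_\ell=\operatorname{tr}\big(\Sigma_1^{-1}(\Sigma_\ell-\Sigma_{\ell+1})\big),\qquad\Delta_\ell=\Psi(\Sigma_\ell)-\Psi(\Sigma_{\ell+1}).$$
They are nonnegative, and on every sample path
$$\sum_{\ell=1}^K\tau_\ell\le d,\qquad\sum_{\ell=1}^K\Delta_\ell\le B. \tag{9}$$

*Step 1: normalization.* Condition on the history before batch $\ell$, and write $\mathbb E_\ell$ for the conditional expectation. Use the notation of Section A.2.3 with $f(y)=J(w+\lambda\Sigma_\ell^{1/2}y)$. Then $\Phi(\Gamma)=\Psi(\Sigma_\ell^{1/2}\Gamma\Sigma_\ell^{1/2})$. Set
$$M=M(I),\qquad U=\big(\Sigma_\ell^{1/2}\Sigma_1^{-1}\Sigma_\ell^{1/2}\big)^{1/2}.$$
We have $0\prec U\preceq I$ and $\Phi(9U^{-2})=B$. Lemma 2 gives
$$\Psi(\Sigma_\ell)\le\operatorname{tr}M\le\operatorname{tr}(U^{-1}M)\le B,\qquad\Phi(8I)\le B. \tag{10}$$

For an episode with Gaussian draw $g$, put $a=c_H^{-1/2}\Sigma_\ell^{1/2}X$. Almost surely $\nabla f(g)=\lambda\Sigma_\ell^{1/2}x(v)$, and $\mathbb E_\ell[X\mid g]=x(v)$. By Lemma 2(b),
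$$M=\lambda\sqrt{c_H}\;\mathbb E_\ell[ag^\top],\qquad\|a\|\le SD_H/\sqrt{c_H}. \tag{11}$$

Let $Q=(I+\sum_ka_ka_k^\top)^{-1}$, with the sum over the batch, and let $P=I-Q$. Then
$$\Sigma_{\ell+1}=\Sigma_\ell^{1/2}Q\Sigma_\ell^{1/2},\qquad\tau_\ell=\operatorname{tr}(UPU),\qquad\Delta_\ell=\Phi(I)-\Phi(Q).$$
Cauchy–Schwarz gives $(\operatorname{tr}M)^2\le\operatorname{tr}(U^{-1}M)\operatorname{tr}(UM)$. With (10), this yields
$$\frac{\Psi(\Sigma_{K+1})^2}B\le\frac{\Psi(\Sigma_\ell)^2}B\le\operatorname{tr}(UM)=\operatorname{tr}(UPM)+\operatorname{tr}(UQM). \tag{12}$$

*Step 2: the first term of (12).* Let $A=PU^2P$. Then $0\preceq A\preceq P^2\preceq P\preceq I$ and $\operatorname{tr}A=\operatorname{tr}(UP^2U)\le\tau_\ell$. Since $I-A\succeq Q$, we have $\Phi(I)-\Phi(I-A)\le\Delta_\ell$. Cauchy–Schwarz for the Frobenius inner product, (10) and Lemma 3 give
$$\operatorname{tr}(UPM)\le\sqrt{\operatorname{tr}(AM)\operatorname{tr}M}\le2B(1+\tau_\ell)^{1/8}(\Delta_\ell/B)^{1/4}. \tag{13}$$
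Lemma 3 is deterministic, so (13) holds for every realization of the batch.

*Step 3: the second term of (12).* The matrix $U$ is fixed by the conditioning. Lemma 4 and (11) give
$$\mathbb E_\ell\operatorname{tr}(UQM)\le2\lambda\sqrt{\frac{c_Hd(1+\mathbb E_\ell\tau_\ell)}b}+3\lambda SD_H\sqrt d\,(d/b)^{3/4}. \tag{14}$$

*Step 4: averaging over batches.* The function $(y,y')\mapsto y^{1/8}(y')^{1/4}$ is concave and increasing on the nonnegative quadrant. By (9), the average over $\ell$ of the right side of (13) is at most $2\kappa B$, where
$$\kappa=\Big(1+\frac dK\Big)^{1/8}K^{-1/4}=\Big(\frac{K+d}{K^3}\Big)^{1/8}.$$
Write $N=Kb$. By Jensen's inequality and (9), the expected average of the right side of (14) is at most $\lambda\bar\varepsilon$, where
$$\bar\varepsilon=2\sqrt{c_Hd(K+d)/N}+3SD_H\sqrt d\,(dK/N)^{3/4}.$$
Thus (12) gives $\mathbb E[\Psi(\Sigma_{K+1})^2]\le2\kappa B^2+\lambda B\bar\varepsilon$. It follows that
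$$\mathbb E\Psi(\Sigma_{K+1})\le\sqrt{2\kappa}\,B+\sqrt{\lambda B\bar\varepsilon}\le\Big(\sqrt{2\kappa}+\frac\delta2\Big)B+\frac{\lambda\bar\varepsilon}{2\delta}.$$

For $C_0\ge1$ we have $\kappa^8\le2/C_0^2$. Fix $C_0$ large enough that $\sqrt{2\kappa}\le\delta/2$ for every $d$. Since $K\le2C_0d^{1/3}$, the quantity $\bar\varepsilon$ is at most a universal multiple of $\varepsilon(N)$. This proves the lemma. ∎

### A.4 Auxiliary Lemmas

The following comparison is known and is also used by Gopalan (2026). We include a proof.

**Lemma 6.** *If $\eta$ is centered and 1-sub-Gaussian and $Z\sim\mathcal N(0,1)$, then $\mathbb Ef(\eta)\le\mathbb Ef(2Z)$ for every convex Lipschitz $f:\mathbb R\to\mathbb R$.*

*Proof.* Such an $f$ is an affine function plus a nonnegative mixture of the functions $(y-t)_+$ and $(-y-t)_+$ with $t\ge0$. The hypothesis also holds for $-\eta$, so it suffices to treat $(y-t)_+$.

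Use $y_+\le e^{sy-1}$ for $s=t+1\ge1$. This gives
$$\mathbb E(\eta-t)_+\le e^{s^2/2-st-1}=e^{-1/2}e^{-t^2/2}.$$
Next apply Jensen's inequality to the density $ye^{-y^2/2}$ on $(0,\infty)$, whose mean is $\sqrt{\pi/2}$:
$$\mathbb E(2Z-t)_+=\sqrt{2/\pi}\,e^{-t^2/8}\int_0^\infty ye^{-y^2/2}e^{-ty/2}\,dy\ge\sqrt{2/\pi}\,e^{-t^2/8-t\sqrt{\pi/8}}.$$
Finally, $t\sqrt{\pi/8}\le3t^2/8+\pi/12$ and $\sqrt{2/\pi}\,e^{-\pi/12}>0.61>e^{-1/2}$. ∎

**Lemma 7 (from Lemma 2.2 of Dasgupta & Gupta, 2003).** *Let $\Pi$ be the orthogonal projection onto a uniformly random $p$-dimensional subspace of $\mathbb R^{d'}$, where $p<d'$. For fixed $y$ and $0<\epsilon\le1/2$, with probability at least $1-2e^{-p\epsilon^2/6}$,*
$$(1-\epsilon)\frac p{d'}\|y\|^2\le\|\Pi y\|^2\le(1+\epsilon)\frac p{d'}\|y\|^2.$$

## B Lower Bounds

### B.1 Formal Statement of Theorem 2

**Theorem 4 (Formal statement of Theorem 2).** *Let $H\ge2$. In both parts, the instance satisfies Assumption 1 with $\mathcal Z=\mathbb R^d$, $\zeta(s,v)=v$ and standard Gaussian noise, and every $\pi_z$ is optimal for the reward $\langle\phi,z\rangle$.*

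*(a) Let $\Lambda=\log(4n(T+1))$ and suppose $d\ge48(T+1)\Lambda$. For every rollout-based $T$-batch learner, there is an instance with*
$$R_n\ge\tfrac12S(D_H-1)\,n\,\exp\Big(-7\sqrt{(T+1)^3\Lambda/d}\Big).$$

*(b) Suppose $n\ge d^2/(4S^2)$. For every learner, even one that knows the dynamics and changes its embedding at every step, there is an instance with*
$$R_n\ge\tfrac14d\sqrt{(c_H-1)\,n}.$$

To recover Theorem 2, note that $\gamma\ge1/2$ implies $c_H-1\ge c_H/5$ and $D_H-1\ge D_H/3$. Part (a) gives linear regret whenever $(T+1)^3\Lambda\le d/48$.

Now let $n=\lceil d^\alpha\rceil$ with $\alpha>2$, and suppose $T+1\le c(d\log n)^{1/3}$. For large $d$, the condition in (a) holds and $\Lambda\le2\log n$. The regret is then $\Omega(n^{1-10c^{3/2}})$. For small enough $c=c(\alpha)$, this has larger order than $d\sqrt n\le n^{1/2+1/\alpha}$.

Both constructions below use the same states: a fixed initial state $s_\circ$ with $\phi(s_\circ)=0$, and the points $s$ of the unit ball with $\phi(s)=s$.

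### B.2 Proof of Theorem 4(a)

**The instance.** Set
$$p=\Big\lfloor\frac d{T+1}\Big\rfloor,\qquad\epsilon=\sqrt{\frac{12(T+1)\Lambda}d}\le\frac12,\qquad\rho_j=e^{-2\epsilon(j-1)}.$$
Since $p\ge d/(2(T+1))$, we have $p\epsilon^2/6\ge\Lambda$.

Draw a uniformly random orthogonal $d\times d$ matrix. For $j\in[T+1]$, let $E_j$ be the span of its $j$-th block of $p$ columns, and let $\Pi_j$ be the projection onto $E_j$. Let $z_r$ be $S$ times the first column of block $T+1$.

The action space is $\mathbb R^d$, and $\pi_z$ always plays the action $z$. Thus the policies reveal nothing about the instance. From $s_\circ$, action $a$ leads to the state
$$\chi(a)=\rho_j\frac{\Pi_ja}{\|\Pi_ja\|},$$
where $j$ is the smallest maximizer of $\rho_j\|\Pi_ja\|$ over $[T+1]$. If this maximum is zero, we set $\chi(a)=0$. All states in the ball are absorbing.

For all $a$ and $z$,
$$\langle\chi(a),z\rangle\le\max_j\rho_j\|\Pi_jz\|=\langle\chi(z),z\rangle.$$
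So $\pi_z$ is optimal for its embedding. The optimal return for $z_r$ is $S(D_H-1)\rho_{T+1}$. An episode that enters $E_1+\dots+E_T$ has mean return zero.

**A simulated run.** Run the learner in a simulation where, during batch $\ell$, the maximum defining $\chi$ is restricted to $j\le\ell$. All simulated rewards are pure noise. Consequently, the length and the embeddings of batch $\ell$ are determined by $E_1,\dots,E_{\ell-1}$, the noise and the learner's randomness.

Condition on these variables. Each $E_j$ with $j\ge\ell$ is then a uniform $p$-dimensional subspace of $(E_1+\dots+E_{\ell-1})^\perp$, whose dimension is at least $2p$. For each embedding $z$ of the batch and each $j\ge\ell$, apply Lemma 7 to the component of $z$ in this complement.

The batch lengths sum to $n$. By a union bound, all these conclusions hold, in all batches, with probability at least $1-2n(T+1)e^{-\Lambda}=1/2$. On this event, every embedding $z$ of batch $\ell$ and every $j>\ell$ satisfy
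$$\rho_j\|\Pi_jz\|\le\rho_j\sqrt{\frac{1+\epsilon}{1-\epsilon}}\,\|\Pi_\ell z\|\le\rho_je^{2\epsilon}\|\Pi_\ell z\|\le\rho_\ell\|\Pi_\ell z\|.$$
Hence the smallest unrestricted maximizer is at most $\ell$, and the simulated transition equals the true one.

**Conclusion.** Couple the true and simulated runs using the same orthogonal matrix, noise and learner randomness. By induction over batches, they agree on the event above, where every episode has mean return zero. Off this event, no episode has mean return above the optimum. The regret averaged over instances is therefore at least
$$\tfrac12nS(D_H-1)e^{-2\epsilon T}.$$
Since $2\epsilon T\le7\sqrt{(T+1)^3\Lambda/d}$, some instance satisfies the claimed bound. ∎

### B.3 Proof of Theorem 4(b)

We embed the standard hypercube construction (Lattimore & Szepesvári, 2020, Chapter 24) in a process whose features decay over time.

The actions are $a\in\{-1,1\}^d$, and $\pi_z$ plays the coordinatewise sign of $z$, with ties broken arbitrarily. From $s_\circ$, action $a$ leads to $a/\sqrt d$. From a state $s$ in the ball, every action leads to $\gamma s$.

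Put $c'=\sum_{t=0}^{H-2}\gamma^{2t}\ge1$, so that $\gamma^2c'=c_H-1$. An episode with first action $a$ has mean return $\gamma c'\langle a,z_r\rangle/\sqrt d$. In particular, each $\pi_z$ is optimal for its embedding.

Let $z_r=h\omega$, where $\omega$ is uniform on $\{-1,1\}^d$ and $h=\sqrt{d/(4nc')}$. Then $\|z_r\|^2=d^2/(4nc')\le S^2$.

Flipping one coordinate of $\omega$ changes the mean reward at step $t\ge1$ by $2h\gamma^{t-1}/\sqrt d$ in absolute value. By the chain rule, the Kullback–Leibler divergence between the two laws of the whole interaction is $2nc'h^2/d=1/2$. Pinsker's inequality bounds their total variation distance by $1/2$.

It follows that, in each episode, each coordinate of the first action disagrees with $\omega$ with probability at least $1/4$. Each disagreement costs $2\gamma c'h/\sqrt d$. The regret averaged over $\omega$ is therefore at least
$$\frac{nd}4\cdot\frac{2\gamma c'h}{\sqrt d}=\frac14d\sqrt{(c_H-1)\,n},$$
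and some $\omega$ attains this bound. ∎
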